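\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bk}{\mathbf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\pr}{\mathrm{prod}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}

\title{Optimal Depth of Feedforward GELU Networks\\ for Multiplication with Relative Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons and layers a feedforward network with the Gaussian Error Linear Unit (GELU) activation needs to multiply $d$ numbers with small relative error.
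With $h$ hidden layers, the least number of neurons lies between $2^{d^{1/h}-1}$ and $4(d+h)2^{d^{1/h}}$.
The lower bound allows arbitrary real weights.
It holds for every nonzero network that returns zero whenever a factor is zero, as the multiplication network of Yakovlev and Puchkin does.
We reduce their $\cO(d^2)$ weights and $\cO(\log d)$ layers to $\cO(d)$ weights and $(1+o(1))\log d/\log\log d$ layers, keeping Sobolev accuracy and globally bounded derivatives.
Among zero-preserving networks of polynomial size, this depth is optimal, including the leading constant.
When the factors are restricted to $[2^{-N},1]$, a fixed architecture below the threshold needs weights exponentially large in $N$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the cost of multiplying $d$ numbers with a feedforward network that uses the GELU activation \citep{hg16}.
Multiplication is the block from which \citet{yp25} assemble their approximations of polynomials, the exponential function and division.
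Their Lemma 3.8 approximates $\pr_d(x)=x_1\cdots x_d$ in Sobolev norms with $\cO(d^2)$ weights and depth $\cO(\log d)$, for every accuracy.
We ask how far this depth can be reduced.

Their network is \emph{zero-preserving}: it returns zero whenever one of the factors is zero.
They do not state this, but it follows because their squaring block is even and their clipping block is odd.
For ReLU networks the property is an explicit part of the standard multiplication lemmas \citep{yar17,sh20,oko23}, where it keeps localized approximations local.
It is also forced by any relative error bound $|\varphi-\pr_d|\leq\eps|\pr_d|$.
Such a bound says that one approximator has error at most $\eps C_1\cdots C_d$ on every box $\prod_i[-C_i,C_i]$ inside its domain.
It is thus the analogue, for boxes of all shapes, of the simultaneous bounds on growing cubes in \citet{yp25}.

\citet{ltr17} multiply $d$ numbers with $2^d$ smooth neurons in one hidden layer.
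\citet{rt18} arrange these blocks in a tree with $h$ hidden layers and about $2^{d^{1/h}}$ neurons.
Both papers prove exponential lower bounds for $h=1$, and Conjecture 5.2 of the latter predicts the rate $2^{\Theta(d^{1/h})}$ for uniform approximation at every depth.
We know of no earlier superpolynomial lower bound for multiplication with $h\geq2$ and unrestricted weights.
The depth separations of \citet{tel16} concern semi-algebraic activations, and the lower bounds for GELU networks of \citet{tt26} assume bounded weights.

We prove that $2^{d^{1/h}}$ is the correct number of neurons for zero-preserving GELU networks, up to a factor $\cO(d+h)$.
It follows that the depth in \citet{yp25} can be divided by a factor of order $\log\log d$, and by no more, if the size is to remain polynomial and zeros are to be preserved.
The last condition cannot be dropped, since two hidden layers and $\cO(d^2)$ neurons suffice for absolute error (Lemma \ref{lem:abs}).
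The threshold nevertheless remains visible away from the zeros of the product.
Relative accuracy on $[2^{-N},1]^d$ is possible with bounded weights above the threshold, and requires weights exponential in $N$ below it.
Finally, we show that relative accuracy is impossible at any size for polynomials such as $x_1x_2-x_3$.

The lower bound has two ingredients.
The first is that the neurons of a GELU network satisfy no hidden linear relations.
Results of this kind for deep $\tanh$ networks are due to \citet{fef94} and \citet{vb21}.
They rely on the poles of the activation, and GELU has none.
For a single GELU layer, see \citet{mk26}.
We adapt the method of differential forms of \citet{ax71} and \citet{ros76} to the error function, whose differential algebra was studied by \citet{ssc85}.
The second ingredient is a restriction argument, which isolates one neuron by switching on few inputs.
Its halving step is the standard bound for witness sets \citep{klrs96}, and testing a circuit on sparse inputs is a familiar idea in polynomial identity testing \citep{sv15}.

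\medskip\noindent
\textbf{Paper structure.}\quad
Section \ref{sec:prelim} fixes the model.
Section \ref{sec:main} contains the theorems and their proofs.
Three lemmas are proved in Appendix \ref{app:deferred}, and Appendix \ref{app:aux} collects the facts about the activation.

\medskip\noindent
\textbf{Notation.}\quad
We write $[d]=\{1,\dots,d\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$.
Multi-indices are bold, $|\bk|$ is the sum of the entries of $\bk$, and $\one=(1,\dots,1)$.
The constants in $\lesssim$, $\asymp$ and $\cO$ are absolute unless a subscript says otherwise.
As in \citet{yp25}, $\log x$ stands for $\ln(x\vee e)$, while $\ln$ and $\log_2$ have their usual meaning.

\section{Preliminaries and notations}
\label{sec:prelim}

\noindent
\textbf{Norms and errors.}\quad
For a smooth function $f$ on $Q\subseteq\R^d$, let $\|f\|_{W^{m,\infty}(Q)}=\max_{|\bk|\leq m}\sup_Q|\partial^\bk f|$.
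We say that $\varphi$ approximates $f$ on $Q$ with \emph{relative error} $\eps$ if
\[
|\varphi(x)-f(x)|\leq\eps|f(x)|\quad\text{for all }x\in Q.
\]
A function is \emph{zero-preserving} if it vanishes at every point of $[0,1]^d$ that has a zero coordinate.

\medskip\noindent
\textbf{Neural networks.}\quad
Let $\gelu(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function.
A network of depth $L\geq2$ with layer sizes $W=(d,W_1,\dots,W_{L-1},1)$ is a composition of $L$ affine maps, with $\gelu$ applied to every coordinate between consecutive maps.
It has
\[
h=L-1\ \text{ hidden layers}\qquad\text{and}\qquad W_1+\dots+W_h\ \text{ hidden neurons}.
\]
It belongs to $\NN(L,W,S,B)$ if at most $S$ of its weights and biases are nonzero and none exceeds $B$ in absolute value.
This is the class used by \citet{yp25}.

\medskip\noindent
\textbf{Circuits.}\quad
The activation is an entire function, and it splits into a linear and an even part:
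\begin{equation}
\label{eq:split}
\gelu(z)=\frac z2+\frac{g(z)}{\sqrt{2\pi}},\qquad g(z)=zE(z),\qquad E(z)=\int_0^z e^{-s^2/2}\,\dd s.
\end{equation}
In particular, $\gelu(z)-\gelu(-z)=z$.
We prove the lower bounds in a larger model, which allows complex weights and skip connections.

\begin{Def}[circuit]
Let $V_0$ be the space of affine functions on $\CC^d$.
A circuit with $h$ levels consists of finite sets of functions $U_1,\dots,U_h$ such that $U_l\subseteq V_{l-1}$ for every $l$, where
\[
V_l=V_{l-1}+\operatorname{span}_\CC\{g(u):u\in U_l\}.
\]
The elements of $U_1\cup\dots\cup U_h$ are its nodes.
Its size is the number of nonconstant nodes.
\end{Def}

Given a network, let $U_l$ consist of the pre-activations in its $l$-th hidden layer.
By \eqref{eq:split}, this defines a circuit whose space $V_h$ contains the network.
The size of the circuit is at most the number of hidden neurons.
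It is also at most $S$, since a nonconstant pre-activation has a nonzero incoming weight.

For $I\subseteq[d]$, let $\CC^I=\{x\in\CC^d:x_i=0\text{ for }i\notin I\}$.
Restricting all nodes of a circuit to $\CC^I$ gives a circuit on $\CC^I$.
A \emph{spanning algebraic curve} is a holomorphic map $\gamma$ from a connected open subset of $\CC$ to $\CC^d$ whose components are algebraic over $\CC(z)$ and whose image lies in no affine hyperplane.
An example is $\gamma(z)=(z,z^2,\dots,z^d)$.

\section{Main results}
\label{sec:main}

We prove the lower bound in Subsection \ref{sub:lower} and match it in Subsection \ref{sub:upper}.
Subsection \ref{sub:stable} treats factors bounded away from zero, and Subsection \ref{sub:poly} treats other polynomials.

\subsection{Lower bound for multiplication}
\label{sub:lower}

Since $g$ is even, two nodes that agree up to sign can cancel each other.
The next lemma rules out every other cancellation among nonconstant nodes.

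\begin{Lem}[independence of neurons]
\label{lem:indep}
Every circuit with $h$ levels has the following properties.
\begin{itemize}
\item[(i)] If $u_1,\dots,u_p$ are nonconstant nodes and $u_i\neq\pm u_j$ for $i\neq j$, then no nontrivial linear combination of $g(u_1),\dots,g(u_p)$ is affine.
\item[(ii)] If $f\in V_h$ vanishes along a spanning algebraic curve, then $f\equiv0$.
\end{itemize}
\end{Lem}

The proof is in Appendix \ref{app:indep}.
We use the lemma to show that a small circuit cannot vanish on all sparse inputs.

\begin{Th}[nonvanishing on sparse inputs]
\label{th:sparse}
Let $n\in\N$, and consider a circuit with $h$ levels and size at most $n$.
Then, for every nonzero $f\in V_h$, there is a set $I\subseteq[d]$ such that
\[
f\not\equiv0\ \text{ on }\CC^I\qquad\text{and}\qquad |I|\leq(\log_2(2n))^h.
\]
\end{Th}

\begin{proof}
Say that $I$ \emph{detects} $f$ if $f\not\equiv0$ on $\CC^I$.
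Every superset of $I$ then detects $f$ as well.
We show by induction on $l$ that every nonzero $f\in V_l$ is detected by a set of size at most $(\log_2(2n))^l$.
A nonzero affine function is detected by one coordinate, which settles $l=0$.

Let $l\geq1$, put $\kappa=(\log_2(2n))^{l-1}$, and take a nonzero $f\in V_l$.
After absorbing constant nodes and merging nodes that agree up to sign, we can write
\begin{equation}
\label{eq:repr}
f=f_0+\sum_{j=1}^p c_j\,g(u_j),\qquad p\leq n.
\end{equation}
Here $f_0$ is affine, all $c_j$ are nonzero, and the nodes $u_j\in V_{l-1}$ are nonconstant and distinct up to sign.
We may assume $p\geq1$.

Each $I\subseteq[d]$ partitions $[p]$ into classes, where $i$ and $j$ share a class if $u_i\equiv u_j$ or $u_i\equiv-u_j$ on $\CC^I$.
Call a class \emph{live} if its nodes are nonconstant on $\CC^I$.
Enlarging $I$ refines the partition, and every part of a live class stays live.

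\noindent
\textbf{Step 1: creating a live class.}\quad
The function $u_1-u_1(0)$ is a nonzero element of $V_{l-1}$.
It is therefore detected by a set $I$ with $|I|\leq\kappa$.
The class $J$ containing the index $1$ is live, and $|J|\leq n$.

\noindent
\textbf{Step 2: halving the class.}\quad
Suppose that $J$ contains two indices $i\neq j$.
Choose $s\in\{-1,1\}$ with $u_i\equiv su_j$ on $\CC^I$.
The set $I$ detects $u_i+su_j$, because this function equals $2u_i$ on $\CC^I$.
The function $u_i-su_j$ is a nonzero element of $V_{l-1}$, so it too is detected once we add at most $\kappa$ suitable coordinates to $I$.
The indices $i$ and $j$ now lie in different classes.
Thus $J$ has split into at least two live classes, and we replace it by the smallest one.
After at most $\log_2 n$ such steps, $J=\{j\}$ is a singleton and $|I|\leq\kappa\log_2(2n)$.

\noindent
\textbf{Step 3: the isolated node survives.}\quad
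Restrict \eqref{eq:repr} to $\CC^I$ and collect the terms by classes.
The result is an affine function plus one multiple of $g(u)$ for each live class.
The class $\{j\}$ has coefficient $c_j\neq0$.
By Lemma \ref{lem:indep}(i), applied to the restricted circuit, $I$ detects $f$.
\end{proof}

For example, two networks with $h$ hidden layers and $n$ hidden neurons each must coincide if they agree on all inputs with at most $(\log_2(4n))^h$ nonzero coordinates.
The product vanishes unless all $d$ coordinates are nonzero, and this gives the lower bound.

\begin{Th}[lower bound for the multiplication of $d$ numbers]
\label{th:lower}
Let $d\geq2$ and $h\geq1$.
Let $\varphi\in\NN(h+1,W,S,B)$ be zero-preserving and not identically zero.
Then, whatever the value of $B$,
\[
(W_1+\dots+W_h)\wedge S\geq2^{d^{1/h}-1}.
\]
In particular, this holds if $\varphi$ approximates $\pr_d$ on $(0,1]^d$ with relative error $\eps<1$.
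\end{Th}

\begin{proof}
By analytic continuation, $\varphi$ vanishes on every coordinate hyperplane of $\CC^d$.
Hence $[d]$ is the only set that detects it.
Theorem \ref{th:sparse} with $n=(W_1+\dots+W_h)\wedge S$ gives $d\leq(\log_2(2n))^h$, which is the claim.
A network with relative error $\eps<1$ is positive on $(0,1]^d$, and it is zero-preserving by continuity.
\end{proof}

\subsection{Matching constructions}
\label{sub:upper}

We use the tree of finite-difference blocks of \citet{ltr17} and \citet{rt18}.
The following lemma controls its relative error on a complex polydisc.
Cauchy's inequalities then control all derivatives.

\begin{Lem}[multiplication tree]
\label{lem:tree}
Let $2\leq k_1\leq\dots\leq k_h$ be even integers with $k_1\cdots k_h\geq d$, and put $d_l=\lceil d/(k_1\cdots k_l)\rceil$.
Then, for every $R\geq1$ and $\eta\in(0,1)$, there is a network $T\in\NN(h+1,W,S,B)$ such that
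\begin{align*}
(i)&\quad T=\pr_d\cdot r_T\ \text{ for an entire function }r_T,\\
(ii)&\quad |r_T(x)-1|\leq\eta\ \text{ for all }x\in\CC^d\text{ with }\|x\|_\infty\leq R.
\end{align*}
Its parameters satisfy
\[
W_l=d_l2^{k_l},\qquad S\lesssim\sum_{l=1}^h d_lk_l4^{k_l},\qquad \log B\lesssim k_h\log\big(k_h(d+h)/\eta\big)+d\log R.
\]
\end{Lem}

The proof is in Appendix \ref{app:tree}.
Equal values of $k_l$ match Theorem \ref{th:lower} at every depth.

\begin{Th}[number of neurons at a given depth]
\label{th:fixed}
Let $d\geq2$, $h\geq1$, $K\geq1$ and $\eps\in(0,1)$.
Let $n^*$ be the least number of hidden neurons in a network with $h$ hidden layers that approximates $\pr_d$ on $[-K,K]^d$ with relative error $\eps$.
Then
\[
\tfrac12\cdot2^{d^{1/h}}\leq n^*\leq4(d+h)\,2^{d^{1/h}}.
\]
\end{Th}

\begin{proof}
The first inequality is Theorem \ref{th:lower}.
For the second, apply Lemma \ref{lem:tree} with $R=K$, $\eta=\eps$ and $k_l=2\lceil d^{1/h}/2\rceil\leq d^{1/h}+2$.
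Since $d_l\leq d2^{-l}+1$, we have $d_1+\dots+d_h\leq d+h$.
\end{proof}

The same bounds give the cost of an exact Dirichlet boundary condition.
A nonzero network that vanishes on the boundary of $[0,1]^d$ is zero-preserving.
Conversely, multiplying the $2d$ numbers $x_i$ and $1-x_i$ produces such a network.
For fixed $h$, the least number of neurons is therefore $2^{\Theta(d^{1/h})}$ as $d\to\infty$.

Letting $k_l$ grow with $l$ brings the size down to $\cO(d)$.

\begin{Th}[multiplication with optimal size and depth]
\label{th:optimal}
Let $d\geq2$ and $m\in\N$.
Then, for every $\eps\in(0,1)$ and $K\geq1$, there is a network $\varphi\in\NN(L,W,S,B)$ such that
\begin{align*}
(i)&\quad \varphi=\pr_d\cdot r,\ \text{ where $r$ is entire and }\ \|r-1\|_{W^{m,\infty}([-K,K]^d)}\leq\eps,\\
(ii)&\quad \|\varphi\|_{W^{m,\infty}(\R^d)}\leq\exp\{\cO(m\log(m\log(d/\eps))+d\log K)\}.
\end{align*}
The architecture depends only on $d$, and
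\[
L=(1+o(1))\frac{\log d}{\log\log d},\qquad \|W\|_\infty\vee S\lesssim d,\qquad \log B\lesssim(\log(d/\eps)+m\log m)\log d+d\log K.
\]
Conversely, every nonzero zero-preserving network has $S\geq d$.
If it has $S\leq d^c$ for a fixed $c$, then $L\geq(1-o(1))\log d/\log\log d$ as $d\to\infty$.
\end{Th}

\begin{proof}
\textbf{Step 1: the network.}\quad
Put $k_l=2l$, and let $q$ be the least integer with $2^qq!\geq d$.
By Stirling's formula, $q=(1+o(1))\log d/\log\log d$.
For a parameter $\alpha\geq5$, let $T$ be the tree of Lemma \ref{lem:tree} with $q$ hidden layers, $R=K+3$ and $\eta=e^{-\alpha^2/4}$.
Let $\chi$ be the two-neuron clipping function of Lemma \ref{lem:clip} with $A=K+2$.
Define
\[
\varphi(x)=T(\chi(x_1),\dots,\chi(x_d)),\qquad r(x)=r_T(\chi(x_1),\dots,\chi(x_d))\prod_{i=1}^d\frac{\chi(x_i)}{x_i}.
\]
Then $\varphi=\pr_d\cdot r$, and $r$ is entire because $\chi(0)=0$.

\noindent
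\textbf{Step 2: the error and the global bound.}\quad
Suppose that $|\operatorname{Im}x_i|\leq1/\alpha$ for all $i$.
Then $|\chi(x_i)|\leq R$, and hence $|\varphi(x)|\leq2R^d$.
If also $|\operatorname{Re}x_i|\leq K+1$ for all $i$, then
\[
|r(x)-1|\leq(1+4\eta)^{d+1}-1\leq8(d+1)\eta,
\]
provided that $4(d+1)\eta\leq1$.
Cauchy's inequalities on polydiscs of radius $1/\alpha$ give
\[
\|r-1\|_{W^{m,\infty}([-K,K]^d)}\leq8(d+1)\,m!\,\alpha^me^{-\alpha^2/4},\qquad
\|\varphi\|_{W^{m,\infty}(\R^d)}\leq2\,m!\,\alpha^m(K+3)^d.
\]
Since $\alpha^me^{-\alpha^2/8}\leq(2m)^{m/2}$, a choice $\alpha^2\asymp\log(d/\eps)+m\log m$ meets the proviso and yields (i) and (ii).

\noindent
\textbf{Step 3: the configuration.}\quad
We have $L=q+2$.
For $l\leq q$, minimality of $q$ gives $2^{l-1}(l-1)!<d$, so $d_l\leq2d/(2^{l-1}(l-1)!)$.
Therefore
\[
\sum_{l=1}^q d_lk_l4^{k_l}\lesssim d\sum_{l\geq1}\frac{l\,8^l}{(l-1)!}\lesssim d.
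\]
The clipping layer has $2d$ neurons.
Each neuron in the next layer reads at most four of them, so clipping adds $\cO(d)$ weights.
The bound on $\log B$ follows from Lemma \ref{lem:tree}, because $k_q\lesssim\log d$.

\noindent
\textbf{Step 4: optimality.}\quad
A zero-preserving network that ignores one of its inputs is identically zero.
Hence $S\geq d$.
Theorem \ref{th:lower} gives $L-1\geq\ln d/\ln\log_2(2S)$, which proves the last claim.
\end{proof}

For comparison, Lemma 3.8 of \citet{yp25} achieves $\|\varphi-\pr_d\|_{W^{m,\infty}([-K,K]^d)}\leq\eps$ with $L\lesssim\log d$ and $S\lesssim d^2$.
They obtain linear size only before enforcing the global bound.
Their error bound follows from (i) and the Leibniz rule after replacing $\eps$ by $2^{-m}K^{-d}\eps$.
After this replacement, our bounds on the global norm and on $\log B$ are still of no larger order than theirs.

\subsection{Factors bounded away from zero}
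\label{sub:stable}

Theorem \ref{th:lower} uses exact zeros.
Without them, a much smaller network suffices if its weights may grow.

\begin{Lem}[absolute error with two hidden layers]
\label{lem:abs}
For every $d\geq2$ and $\eps\in(0,1)$, there is a network $\varphi$ with two hidden layers and $2d(d+1)$ hidden neurons such that $|\varphi-\pr_d|\leq\eps$ on $[-1,1]^d$.
Its weights satisfy $\log B\lesssim_d\log(1/\eps)$.
\end{Lem}

We claim no novelty for the idea behind this lemma, which is proved in Appendix \ref{app:abs}.
It transcribes the computation of elementary symmetric polynomials from power sums \citep{sw01}.
A network based on the logarithm and the exponential, with size depending on $\eps$, appears in \citet{bb20}.

We now restrict the factors to $[2^{-N},1]$, the range that \citet{yp25} use for denominators.
The threshold of Theorem \ref{th:fixed} then reappears as a jump in the magnitude of the weights.

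\begin{Th}[weight magnitude on a finite range]
\label{th:stable}
Fix $d\geq2$, $h\geq2$ and $n\in\N$.
For $N\in\N$, consider networks with $h$ hidden layers and at most $n$ hidden neurons that approximate $\pr_d$ on $[2^{-N},1]^d$ with relative error $1/2$.
Let $B^*(N)$ be the infimum of those $B\geq2$ that bound the weights of some such network, with $\inf\varnothing=\infty$.
There is a constant $C=C(d,h,n)$ such that, for all $N$,
\begin{align*}
(i)&\quad \ln B^*(N)\geq N/C &&\text{if }n<2^{d^{1/h}-1},\\
(ii)&\quad \ln B^*(N)\leq CN &&\text{if }n\geq2d(d+1)+2h,\\
(iii)&\quad \ln B^*(N)\leq C &&\text{if }n\geq4(d+h)2^{d^{1/h}}.
\end{align*}
\end{Th}

\begin{proof}
Claim (iii) follows from Theorem \ref{th:fixed}.
For (ii), use Lemma \ref{lem:abs} with $\eps=2^{-dN-1}$, and add $h-2$ layers of two neurons by means of $\gelu(z)-\gelu(-z)=z$.
It remains to prove (i).
There are finitely many architectures with at most $n$ hidden neurons, so we fix one.
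Below, $C$ depends only on $d,h,n$ and may change from line to line.

\noindent
\textbf{Step 1: a polynomial family of networks.}\quad
Let $u_j$ be the pre-activation of neuron $j$, and let $v_j=u_j(0)$.
Replace the output of this neuron by
\begin{equation}
\label{eq:relax}
u_j\Big(\alpha_j+\beta_j\int_0^{u_j-v_j}e^{-v_js-s^2/2}\,\dd s\Big).
\end{equation}
Treat all $\alpha_j$, $\beta_j$, weights and biases as free complex parameters, and collect them in a vector $\theta$.
Proceeding layer by layer defines an entire function $\varphi_\theta$.
The original network is recovered by taking $\alpha_j=\Phi(v_j)$ and $\beta_j=\Phi'(v_j)$, both of which lie in $[0,1]$.

As a power series in $u_j-v_j$, the integral in \eqref{eq:relax} has coefficients that are polynomials in $v_j$.
By induction over the layers, each $c_\bk(\theta)=\partial^\bk\varphi_\theta(0)$ is therefore a polynomial in $\theta$.
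The integral also equals $e^{v_j^2/2}(E(u_j)-E(v_j))$, so \eqref{eq:relax} is a linear combination of $u_j$ and $g(u_j)$.
Thus every $\varphi_\theta$ belongs to the space $V_h$ of a circuit of size at most $n$.

\noindent
\textbf{Step 2: an algebraic certificate.}\quad
Call $\bk$ \emph{deficient} if it has a zero entry.
If $c_\bk(\theta)=0$ for all deficient $\bk$, then $\varphi_\theta$ vanishes on all coordinate hyperplanes.
Since $(\log_2(2n))^h<d$, Theorem \ref{th:sparse} gives $\varphi_\theta\equiv0$, and so $c_\one(\theta)=0$.
By Hilbert's Nullstellensatz, there are $\rho\in\N$, a finite set $\mathcal K$ of deficient multi-indices, and polynomials $P_\bk$ such that
\[
c_\one^\rho=\sum_{\bk\in\mathcal K}P_\bk\,c_\bk.
\]
These objects depend only on the architecture.
Hence every network $\varphi$ of this architecture with weights bounded by $B\geq2$ satisfies
\begin{equation}
\label{eq:cert}
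|\partial^\one\varphi(0)|^\rho\leq B^C\sum_{\bk\in\mathcal K}|\partial^\bk\varphi(0)|.
\end{equation}

\noindent
\textbf{Step 3: estimating both sides.}\quad
Suppose that $\varphi$ has relative error $1/2$ on $[a,1]^d$, where $a=2^{-N}$.
Let $M$ be the largest value of $|\bk|$ on $\mathcal K\cup\{\one\}$, and put $s=a^{1/(M+1)}$.
If $Ms>1$, then $N\leq C$ and there is nothing to prove.
So assume $Ms\leq1$.

Every derivative of $\gelu$ of positive order is bounded on $\R$.
By the chain rule, the derivatives of $\varphi$ of orders $1,\dots,M+1$ are bounded by $B^C$.
If $x\in[0,1]^d$ has a zero coordinate, comparison with the point $(x_1\vee a,\dots,x_d\vee a)$ gives
\begin{equation}
\label{eq:face}
|\varphi(x)|\leq B^Ca.
\end{equation}
Let $\Delta_s^\bk$ be the forward difference of order $\bk$ with step $s$.
The quotient $s^{-|\bk|}\Delta_s^\bk\varphi(0)$ is an average of $\partial^\bk\varphi$ over $\prod_i[0,k_is]$.
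For $|\bk|\leq M$, it thus differs from $\partial^\bk\varphi(0)$ by at most $B^Cs$.

For $\bk\in\mathcal K$, the bound \eqref{eq:face} applies at every point used by the difference.
For $\bk=\one$, it applies at every point except $(s,\dots,s)$, where $\varphi\geq s^d/2$.
Since $as^{-M}=s$, we obtain
\[
|\partial^\bk\varphi(0)|\leq B^Cs\quad(\bk\in\mathcal K),\qquad \partial^\one\varphi(0)\geq\tfrac12-B^Cs.
\]
Either $B^Cs\geq1/4$, or \eqref{eq:cert} gives $4^{-\rho}\leq B^Cs$ with a larger $C$.
In both cases $s\geq B^{-C}$, that is, $N\leq C\ln B$.
\end{proof}

For fixed $h$, the optimal $\log B$ is thus of order $N$ for all $n$ from about $2d^2$ up to $2^{d^{1/h}-1}$.
We do not estimate how the constant depends on $d$ and $n$.

\subsection{Relative approximation of other polynomials}
\label{sub:poly}

Composing Theorem \ref{th:optimal} with an affine map gives relative approximations of every product of affine functions, and in particular of every monomial.
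\citet{yp25} pass from monomials to all polynomials by summation in their Lemma 3.10.
For relative error, this step fails at every size and depth.

\begin{Th}[curved zero sets]
\label{th:poly}
Let $d\geq2$, and let $p$ be a nonzero real polynomial with a factor $q$ of degree at least two that is irreducible over $\R$.
Suppose that $q(x^\circ)=0$ and $\nabla q(x^\circ)\neq0$ for some $x^\circ\in(-1,1)^d$.
Then no GELU network approximates $p$ on $[-1,1]^d$ with relative error $\eps<1$.
\end{Th}

\begin{proof}
We may assume that $\partial q/\partial x_d$ is nonzero at $x^\circ$.
By the implicit function theorem, there are an open ball $Y\subset\R^{d-1}$ and an analytic function $a:Y\to\R$ whose graph lies in the cube and in the set $\{q=0,\ \partial q/\partial x_d\neq0\}$.
If the graph lay in a hyperplane, then $a$ would be affine and $x_d-a$ would divide $q$.
So the graph contains $d+1$ affinely independent points.

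Join their projections by a path in $Y$.
By the Weierstrass theorem, this path has a polynomial approximation $\pi:[0,1]\to Y$ so close that $\gamma=(\pi,a\circ\pi)$ still passes through $d+1$ affinely independent points.
The map $\gamma$ extends holomorphically to a neighborhood of $[0,1]$.
Its last component is a root of the nonzero polynomial $q(\pi(z),\cdot)$, so $\gamma$ is a spanning algebraic curve.
A network with relative error $\eps$ vanishes along $\gamma$, and is identically zero by Lemma \ref{lem:indep}(ii).
This contradicts $\eps<1$.
\end{proof}

The theorem covers $x_1x_2-x_3$ and the determinant $x_1x_4-x_2x_3$.
The principle that the zero set decides whether relative accuracy is attainable was developed for rounded arithmetic by \citet{ddh06}.

\appendix

\section{Deferred proofs}
\label{app:deferred}

\subsection{Proof of Lemma \ref{lem:indep}}
\label{app:indep}

Go through the nodes level by level.
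Discard a node if it is constant or agrees up to sign with a node kept earlier.
Let $v_1,\dots,v_q$ be the nodes kept, and put
\[
X_j=V_0+\operatorname{span}_\CC\{g(v_1),\dots,g(v_j)\}.
\]
Since $g$ is even, $v_j\in X_{j-1}$ and $X_q=V_h$.

Fix any spanning algebraic curve $\gamma$, and write $\bar f=f\circ\gamma$.
Define the fields
\[
F_0=\CC(z,\gamma_1,\dots,\gamma_d),\qquad F_j=F_0\big(E(\bar v_1),\dots,E(\bar v_j)\big).
\]
Induction on $j$ shows that $\bar f\in F_j$ for every $f\in X_j$.

We claim that $f\mapsto\bar f$ is injective on $X_j$, and that $g(v_j)\notin X_{j-1}$ for $j\geq1$.
Injectivity on $X_0$ holds because $\gamma$ lies in no hyperplane.
Assume injectivity on $X_{j-1}$.
This space contains $v_1,\dots,v_j$ and the constants.
So $\bar v_1,\dots,\bar v_j$ are nonconstant and distinct up to sign, and Lemma \ref{lem:ax} gives $E(\bar v_j)\notin F_{j-1}$.
As $\bar v_j$ is a nonzero element of $F_{j-1}$, it follows that $g(\bar v_j)\notin F_{j-1}$.
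This proves both parts of the claim for $j$.

Injectivity on $X_q$ is statement (ii).
The claim also shows that $g(v_1),\dots,g(v_q)$ are linearly independent modulo $V_0$.
The functions $g(u_1),\dots,g(u_p)$ are distinct members of this list, which proves (i).
\qed

\subsection{Proof of Lemma \ref{lem:tree}}
\label{app:tree}

\noindent
\textbf{Step 1: one block.}\quad
Put $\delta=\eta/(2(d+h))$.
For an even $k\geq2$, let $t_k=\delta/(k(k+1))$ and
\[
M_k(y)=\frac{1}{t_k^k\,\gelu^{(k)}(0)}\sum_{J\subseteq[k]}(-1)^{k-|J|}\,\gelu\Big(t_k\sum_{i\in J}y_i\Big).
\]
This network has $2^k$ neurons in one hidden layer.
Applying the fundamental theorem of calculus in each variable gives
\[
M_k(y)=y_1\cdots y_k\,r_k(y),\qquad
r_k(y)=\int_{[0,1]^k}\frac{\gelu^{(k)}\big(t_k\sum_i\xi_iy_i\big)}{\gelu^{(k)}(0)}\,\dd\xi.
\]
By Lemma \ref{lem:taylor}, $|r_k(y)-1|\leq\delta$ for complex $y$ with $\|y\|_\infty\leq1$, and the output weights are at most $2t_k^{-k}$ in absolute value.

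\noindent
\textbf{Step 2: the tree.}\quad
Start from the $d_0=d$ values $x_i/(2R)$.
In layer $l$, split the $d_{l-1}$ current values into $d_l=\lceil d_{l-1}/k_l\rceil$ nonempty groups of size at most $k_l$.
Pad each group with ones and apply $M_{k_l}$ to it.
One value remains after layer $h$, and we multiply it by $(2R)^d$ to obtain $T$.

There are at most $d+h$ blocks.
The output of a block is a nonempty product of scaled inputs, times one factor $r_k$ for each block of its subtree.
This proves (i).
A product of at most $d+h$ numbers, each within $\delta$ of $1$, differs from $1$ by at most $e^{\eta/2}-1\leq\eta$.
If $\|x\|_\infty\leq R$, induction over the layers now shows that every block has inputs of modulus at most $1$ and output of modulus at most $(1+\eta)/2\leq1$.
This proves (ii).

\noindent
\textbf{Step 3: the configuration.}\quad
A neuron in layer $l$ has one bias and at most $k_l2^{k_{l-1}}$ incoming weights, where $k_0=0$.
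The output reads $2^{k_h}$ neurons.
This gives the bound on $S$.
Each block feeds a single input of the next layer, so no weight or bias exceeds $2(2R)^dt_{k_h}^{-k_h}$ in absolute value.
\qed

\subsection{Proof of Lemma \ref{lem:abs}}
\label{app:abs}

For $k\geq2$, the derivative $\gelu^{(k)}$ is $e^{-z^2/2}$ times a polynomial of degree exactly $k$.
Also $\gelu(z)\sim z$ and $\gelu'(z)\to1$ as $z\to+\infty$.
The derivatives of orders $0,\dots,d$ are therefore linearly independent.
Hence there are real $b_0,\dots,b_d$ for which the matrix $(\gelu^{(k)}(b_l))_{k,l=0}^d$ is invertible.
Linear combinations of the functions $\gelu(z+b_l)$ can thus have any prescribed Taylor polynomial of degree $d$ at zero.

Choose such combinations $\lambda_j$ for $\ln(1+jz)$, where $j\in[d]$, and $\mu$ for $e^z-1$.
As $x\to0$,
\[
\mu\Big(\sum_{i=1}^d\lambda_j(x_i)\Big)=\prod_{i=1}^d(1+jx_i)-1+\cO_d(\|x\|_\infty^{d+1}).
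\]
The main term is a polynomial in $j$ of degree at most $d$.
It vanishes at $j=0$, and its coefficient of $j^d$ is $\pr_d(x)$.
Taking the $d$-th difference in $j$ gives
\[
\psi(x):=\frac1{d!}\sum_{j=1}^d(-1)^{d-j}\binom dj\,\mu\Big(\sum_{i=1}^d\lambda_j(x_i)\Big)=\pr_d(x)+\cO_d(\|x\|_\infty^{d+1}).
\]
The first hidden layer of $\psi$ consists of the $d(d+1)$ neurons $\gelu(x_i+b_l)$.
The second has $d+1$ neurons for each $j$.
Take $\varphi(x)=t^{-d}\psi(tx)$ with $t=c_d\eps$ and a sufficiently small $c_d>0$.
\qed

\section{Auxiliary results}
\label{app:aux}

\begin{Lem}[algebraic independence of error functions]
\label{lem:ax}
Let $Z\subseteq\CC$ be connected and open, and let $F_0$ be a field of meromorphic functions on $Z$ that is a finite extension of $\CC(z)$.
Let $u_1,\dots,u_n$ be nonconstant holomorphic functions on $Z$ with $u_i\neq\pm u_j$ for $i\neq j$.
Put $E_j=E(u_j)$, and assume that $u_j\in F_0(E_1,\dots,E_{j-1})$ for every $j$.
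Then $E_1,\dots,E_n$ are algebraically independent over $F_0$.
\end{Lem}

\begin{proof}
Put $e_j=e^{-u_j^2/2}$ and $F=F_0(e_1,\dots,e_n,E_1,\dots,E_n)$.
The field $F_0$ is closed under differentiation, and $e_j'=-u_ju_j'e_j$, $E_j'=u_j'e_j$.
By induction on $j$, the field $F$ is closed under differentiation too.
Its field of constants is $\CC$.

Let $\Omega$ be the $F$-vector space of K\"ahler differentials of $F$ over $\CC$.
Recall that the $F$-span of $\dd f_1,\dots,\dd f_k$ has dimension $\trdeg_\CC\CC(f_1,\dots,f_k)$.
Let $\iota$ be contraction with the derivation $f\mapsto f'$, so that $\iota(\dd f)=f'$.
The Lie derivative $\mathcal L=\iota\,\dd+\dd\,\iota$ satisfies $\mathcal L(f\omega)=f'\omega+f\mathcal L\omega$.

\noindent
\textbf{Step 1: invariant forms.}\quad
Define
\[
\omega_j=\frac{\dd e_j}{e_j}+u_j\,\dd u_j,\qquad \vartheta_j=\dd E_j-e_j\,\dd u_j-E_j\,\omega_j.
\]
Then $\iota\omega_j=\iota\vartheta_j=0$ and $\dd\omega_j=0$.
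Since $\dd e_j\wedge\dd u_j=e_j\,\omega_j\wedge\dd u_j$, we also have
\begin{equation}
\label{eq:structure}
\dd\vartheta_j=\omega_j\wedge\vartheta_j.
\end{equation}
Hence $\mathcal L\omega_j=\mathcal L\vartheta_j=0$.
We need two standard facts, and include their proofs.

(a) \emph{Forms in $\ker\mathcal L$ that are linearly independent over $\CC$ are linearly independent over $F$.}
Take a shortest $F$-linear relation, with one coefficient equal to $1$.
Applying $\mathcal L$ gives a shorter relation, which must be trivial.
So all coefficients of the first relation are constant.

(b) \emph{If $\sum_jc_j\,\dd e_j/e_j=\dd w$ with $c_j\in\CC$ and $w\in F$, then $w\in\CC$.}
Otherwise, complete $w$ to a transcendence basis of $F$, and let $G$ be the field generated over $\CC$ by the other basis elements.
Embed $F$, over $G(w)$, into the field of Puiseux series in $1/w$ with coefficients in the algebraic closure of $G$.
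Termwise differentiation in $w$ gives $\sum_jc_j\,\partial_we_j/e_j=1$.
But the logarithmic derivative of such a series contains only powers $w^s$ with $s\leq-1$, a contradiction.

By (b), for constants $c_j$ we have the implication
\begin{equation}
\label{eq:residue}
\sum_jc_j\omega_j=0\quad\Longrightarrow\quad\sum_jc_ju_j^2\in\CC\ \text{ and }\ \sum_jc_j\frac{\dd e_j}{e_j}=0.
\end{equation}
Let $H=\operatorname{span}_\CC\{\omega_1,\dots,\omega_n\}$.
It follows from \eqref{eq:residue} that every $\omega_j$ is nonzero, and that
\begin{equation}
\label{eq:trdeg}
\trdeg_\CC\CC(e_1,\dots,e_n)\leq\dim_\CC H.
\end{equation}

\noindent
\textbf{Step 2: the shape of a minimal relation.}\quad
We claim that $\vartheta_1,\dots,\vartheta_n$ are linearly independent over $\CC$ modulo $H$.
Suppose not, and take a relation
\begin{equation}
\label{eq:minimal}
\sum_{j\in J}a_j\vartheta_j=\beta\in H,\qquad a_j\in\CC\setminus\{0\},
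\end{equation}
with $J$ nonempty and minimal.
Fix $i\in J$.
Apply $\dd$ to \eqref{eq:minimal}, use \eqref{eq:structure}, and subtract the wedge product of $\omega_i$ with \eqref{eq:minimal}.
This gives
\[
\sum_{j\in J\setminus\{i\}}a_j(\omega_j-\omega_i)\wedge\vartheta_j+\omega_i\wedge\beta=0.
\]
By minimality and (a), the forms $\vartheta_j$, $j\in J\setminus\{i\}$, together with a basis of $H$, are linearly independent over $F$.
Expanding in their pairwise wedge products shows that $\omega_j=\omega_i$ for all $j\in J$, and that $\omega_i\wedge\beta=0$.
By (a) again, $\beta=b\,\omega_i$ for some $b\in\CC$.

Put $t=u_i$.
By \eqref{eq:residue}, for each $j\in J$ there is a constant $\nu_j$ with $u_j^2=t^2+\nu_j$.
For $j\neq i$ we have $\nu_j\neq0$, because $u_j\neq\pm t$.
Note that $e_j=e^{-\nu_j/2}e_i$.
With $y=(b+\sum_{j\in J}a_jE_j)/e_i$, relation \eqref{eq:minimal} divided by $e_i$ becomes
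\begin{equation}
\label{eq:ode}
\dd y-ty\,\dd t=\sum_{j\in J}a_je^{-\nu_j/2}\,\dd u_j.
\end{equation}

\noindent
\textbf{Step 3: excluding the relation.}\quad
Complete $t$ to a transcendence basis of $F$, and let $G$ now be generated over $\CC$ by the other elements of this basis.
The derivation $\partial_t$ of $G(t)$ extends uniquely to the finite extension $F$.
It commutes with the normalized trace $\tau:F\to G(t)$.
For $j\in J\setminus\{i\}$, the polynomial $t^2+\nu_j$ is not a square in $G(t)$, so $\tau(u_j)=0$.
Contract \eqref{eq:ode} with $\partial_t$ and apply $\tau$.
The rational function $y_0=\tau(y)$ then satisfies
\[
\partial_ty_0-ty_0=a_i\neq0.
\]
A finite pole of $y_0$ would give a pole of higher order on the left, so $y_0$ is a polynomial in $t$.
But then the left side is either zero or of positive degree.
This contradiction proves the claim of Step 2.

\noindent
\textbf{Step 4: counting dimensions.}\quad
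By the claim and (a), the forms $\vartheta_1,\dots,\vartheta_n$ and a basis of $H$ are linearly independent over $F$.
They lie in $\ker\iota$, whereas $\iota(\dd z)=1$.
Hence $\trdeg_\CC F\geq1+n+\dim_\CC H$.
Together with \eqref{eq:trdeg}, this gives $\trdeg_\CC F_0(E_1,\dots,E_n)\geq n+1$.
Since $\trdeg_\CC F_0=1$, the lemma follows.
\end{proof}

\begin{Lem}[derivatives of GELU near zero]
\label{lem:taylor}
Let $k\geq2$ be even and $\delta\in(0,1/2]$.
Then $|\gelu^{(k)}(0)|\geq1/2$, and
\[
\left|\frac{\gelu^{(k)}(z)}{\gelu^{(k)}(0)}-1\right|\leq\delta\quad\text{for all }z\in\CC\text{ with }|z|\leq\frac{\delta}{k+1}.
\]
\end{Lem}

\begin{proof}
By \eqref{eq:split},
\[
\gelu(z)=\frac z2+\sum_{j\geq1}a_jz^{2j},\qquad a_j=\frac{(-1)^{j-1}}{\sqrt{2\pi}\,(2j-2)!!\,(2j-1)}.
\]
So $|\gelu^{(k)}(0)|=k!\,|a_{k/2}|\geq k/\sqrt{2\pi}\geq1/2$.
The sequence $|a_j|$ is decreasing, and $\binom{k+2j}{2j}\leq(k+1)^{2j}$.
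The quantity to be bounded is therefore at most $\sum_{j\geq1}\binom{k+2j}{2j}|z|^{2j}\leq\sum_{j\geq1}\delta^{2j}\leq\delta$.
\end{proof}

The last lemma extends the clipping function of \citet[Lemma 3.5]{yp25} to a complex strip and bounds its relative error.

\begin{Lem}[clipping with relative accuracy]
\label{lem:clip}
For $A\geq2$ and $\alpha\geq5$, let
\[
\chi(z)=\alpha^{-1}\gelu(\alpha(z+A))-\alpha^{-1}\gelu(\alpha(z-A))-A.
\]
Then $\chi(0)=0$, and for $|\operatorname{Im}z|\leq1/\alpha$,
\begin{align*}
(i)&\quad |\chi(z)|\leq A+1,\\
(ii)&\quad |\chi(z)/z-1|\leq4e^{-\alpha^2/4}\quad\text{if }|\operatorname{Re}z|\leq A-1.
\end{align*}
\end{Lem}

\begin{proof}
The identity $\gelu(w)-\gelu(-w)=w$ gives $\chi(0)=0$.
Let $w$ have real part $p$ and $|\operatorname{Im}w|\leq1$.
Put $\Theta(w)=1$ if $p\geq0$, and $\Theta(w)=0$ otherwise.
The Gaussian tail bound and integration along the segment from $p$ to $w$ give
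\[
|\Phi(w)-\Theta(w)|\leq\Big(\tfrac12+\sqrt{e/(2\pi)}\Big)e^{-p^2/2}.
\]
Since $|w|e^{-p^2/4}\leq(|p|+1)e^{-p^2/4}\leq2e^{-1/4}$, it follows that
\[
|\gelu(w)-w\Theta(w)|\leq2e^{-p^2/4}.
\]
Replacing $\gelu(w)$ by $w\Theta(w)$ in the definition of $\chi(z)$ produces $z$ when $-A\leq\operatorname{Re}z<A$, and $\pm A$ otherwise.
Thus $|\chi(z)|\leq A+5/\alpha$, which proves (i).

On the rectangle in (ii), both arguments of $\gelu$ have $|p|\geq\alpha$, so $|\chi(z)-z|\leq4\alpha^{-1}e^{-\alpha^2/4}$.
On its boundary, $|z|\geq1/\alpha$.
The maximum principle for the entire function $\chi(z)/z-1$ gives (ii).
\end{proof}

\end{document}
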